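\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\lb}{\overline l}
\newcommand{\sann}{s_{\rm ann}}

\title{Counting and Finding the Solutions of Planted Locked Occupation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planted locked occupation problems with $K$ variables per constraint. For degree sequences with minimum two and bounded third moment, we determine when the planted solution is separated from the others. For truncated Poisson degrees we prove that, exactly at the first moment threshold, the number of solutions drops from exponential to $2^{1+Y}$, where $Y$ is asymptotically Poisson. This holds for $R$-in-$2R$ SAT with any $R\ge2$, and for all strongly balanced problems with $K$ large. The uniqueness conjectured by Zdeborov\'a and Krzakala therefore fails in this ensemble with positive probability. Finally, if the allowed sums are congruent modulo a prime, regular planted instances of degree at least $K$ are solved in expected polynomial time. For 2-or-4-in-6 SAT this applies from degree 6, whereas hardness was predicted up to degree 46.
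\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PLANTED LOCKED OCCUPATION PROBLEMS}{PLANTED LOCKED OCCUPATION PROBLEMS}

\bigskip
A constraint satisfaction problem is locked if no constraint survives the change of a single variable and every variable lies in at least two constraints. Zdeborov\'a and M\'ezard \cite{ZM1,ZM2} introduced these problems as simple models with isolated solutions. They appear to be unusually difficult for local search and for message passing.

Planting a solution turns them into satisfiable benchmarks. Zdeborov\'a and Krzakala \cite{ZK} used the cavity method to predict three thresholds in the average degree $\lb$ of planted instances. Above $l_d$ the planted solution should be separated from all others. Above the first moment threshold $l_s$ it should be the only solution, up to a global flip. Finding a solution should be hard between $l_d$ and the Kesten--Stigum threshold $l_l$. The predictions concern two families: all occupation problems on regular graphs, and balanced problems on irregular graphs, in particular with truncated Poisson degrees. Their theorem establishes separation for regular $R$-in-$K$ SAT of degree at least three. Uniqueness for that model is deduced from a second moment inequality which they checked numerically.

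Here we prove results on all three thresholds, with the emphasis on irregular graphs. The prediction for $l_d$ is confirmed. The one for $l_s$ is confirmed in a corrected form, and the one for $l_l$ is refuted for a number of problems.

Sec.~\ref{sec:main} lists the results and compares them with earlier work. Sec.~\ref{sec:def} defines the ensembles, and Sec.~\ref{sec:basic} contains two basic estimates. Solutions near the planted one are counted in Sec.~\ref{sec:sep}, and distant ones in Sec.~\ref{sec:second}. The two counts are combined in Sec.~\ref{sec:single}. Sec.~\ref{sec:alg} treats the algorithm, and Sec.~\ref{sec:con} collects what remains open.

\section{Main results and related works}\label{sec:main}

A problem is given by the set $A\subset\{1,\dots,K-1\}$ of allowed sums. The class $\mathcal S$ of Def.~\ref{def:S} consists of $R$-in-$2R$ SAT for all $R\ge2$, the odd parity checks of even size $K\ge4$, and all strongly balanced locked problems with $K$ above an absolute constant.

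\begin{itemize}
\item[(i)] {\bf Separation threshold:} For every locked occupation problem, and degrees with minimum two and bounded third moment, an explicit parameter $\theta_1$ governs separation. If $\theta_1<1$, the solutions within a small linear distance of the planted one are boundedly many, and we find the limit law of their number. If $\theta_1\ge1$ their number diverges (Theorem~\ref{thm:sep}). The separation theorem of \cite{ZK} is a special case of $\theta_1=0$.

\item[(ii)] {\bf Number of solutions:} For $A\in\mathcal S$ and truncated Poisson degrees, the planted entropy equals the annealed one when $\lb<l_s$. When $\lb>l_s$, the number of solutions converges in law to $2^{1+Y}$, with $Y$ Poisson of explicit positive mean. The same law holds for every symmetric locked problem with $K\ge4$ when $\lb>K$ (Theorem~\ref{thm:count}). For 2-in-4 SAT just above $l_s$, the probability of a single pair of solutions tends to about $0.72$, and not to $1$ as conjectured in \cite{ZK}.

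\item[(iii)] {\bf Planted and satisfiable ensembles:} For $A\in\mathcal S$, truncated Poisson degrees and $\lb>l_s$, the planted ensemble and the random ensemble conditioned on satisfiability are contiguous and have the same exponentially rare events. Below $l_s$, events that are exponentially rare in the random ensemble remain so after planting (Theorem~\ref{thm:equiv}).

\item[(iv)] {\bf A smaller hard region:} Let the elements of $A$ be congruent modulo a prime, as they are for every problem tabulated in \cite{ZK}. On regular planted graphs of degree $L\ge K$, all solutions can be listed in expected polynomial time. For truncated Poisson degrees with $\lb>K\ge4$, time $O(N^3)$ suffices with high probability if $A$ is symmetric and the prime is $2$ (Theorem~\ref{thm:alg}). For the regular problems of Tab.~\ref{tab:alg} this gives the provable algorithm above $l_l$ that was asked for in \cite{ZK}. Except for $R$-in-$K$ SAT, it also solves instances predicted to be hard.
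\end{itemize}

\begin{table}[!ht]
\caption{Regular planted ensembles. $L_s$ and $L_l$ are the thresholds $l_s$ and $l_l$ rounded up, as given in \cite{ZK}. Theorem~\ref{thm:alg} applies from degree $K$.}\label{tab:alg}
\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
problem & $L_s$ & predicted easy from $L_l$ & proved easy from\\ \hline\hline
$R$-in-$K$ & & $K$ & $K$\\
1-or-3-in-5 & 5 & $>50$ & 5\\
1-or-4-in-5 & 4 & 10 & 5\\
1-or-3-in-6 & 6 & $>50$ & 6\\
1-or-4-in-6 & 4 & 14 & 6\\
1-or-5-in-6 & 4 & 7 & 6\\
2-or-4-in-6 & 6 & 46 & 6\\
3-or-5-in-8 & 7 & 29 & 8\\
2-or-4-or-6-in-8 & 8 & $>100$ & 8\\ \hline
\end{tabular}
\end{center}
\end{table}

The exact thresholds known to us for nonlinear locked problems concern regular graphs. The 1-in-$K$ problem was treated in \cite{CFMR,Moore} and the 2-in-$K$ problem in \cite{PP}. The inequality needed for regular $R$-in-$2R$ SAT appears, in the language of additive energies, in the work of Kova\v c \cite{Kovac}. It does not imply (ii), because unequal degrees increase the number of assignments at a given overlap. For irregular graphs the closest results are those on XORSAT with minimum degree two \cite{DM,PS}. Case (1) of Prop.~\ref{prop:main} contains a short proof of the corresponding inequality for $K\ge4$. The role of degree two variables in (i) is familiar from the weight distribution of parity check codes \cite{DRU}. The transfer from random to planted instances follows \cite{AC}, and strong balance is modelled on the condition BAL of \cite{CKM}.

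The algorithm in (iv) is not new. Mandr\`a, Guerreschi and Aspuru-Guzik \cite{MGA} relax $R$-in-$K$ constraints to parity checks and enumerate the solutions of the relaxation. They study the rank numerically on random instances. Higuchi and M\'ezard \cite{HM} combine decimation with Gaussian elimination. Our contribution is the bound on the kernel under planting, where the rank formula of \cite{CEGHR} does not apply directly and an error $o(N)$ would be too large. Counting kernel vectors by their empirical distribution is the method of \cite{Huang,Mesz}. Lastly, the cavity analysis of \cite{RSZ} already indicates that belief propagation can stall above $l_l$. Our correction of the hard region goes in the opposite direction.

\section{Definitions and notations}\label{sec:def}

There are $N$ Boolean variables with degrees $l_i\ge2$, and $M$ constraints with $K$ legs each. We write $E=KM=\sum_il_i$. A constraint is satisfied if its number of occupied legs belongs to $A$. A set of allowed sums is {\em locked} if it contains no two consecutive integers. Throughout, $A\subset\{1,\dots,K-1\}$ is nonempty and locked, and $Z$ is the number of solutions. All parameters are fixed as $N\to\infty$.

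The {\em random ensemble} $\Pb$ matches variable legs to constraint legs uniformly, conditioned on having no double edge.

\begin{definition}
A {\em profile} consists of the degrees, an assignment $\sigma\in\{0,1\}^N$, and a pattern $\omega_a\in\{0,1\}^K$ of weight $r_a\in A$ for each constraint, with $\sum_ar_a=\sum_il_i\sigma_i$. It gives each leg a class $s\in\{0,1\}$. Let $\Pb_0$ be the law of a uniform matching that respects the classes. The {\em planted ensemble} is $\Pb_0$ conditioned on having no double edge.
\end{definition}

Each side has $E_s$ legs of class $s$. We always assume that the profiles are {\em typical}:
\[
\sum_il_i^3=O(N),\qquad \frac{|\{i:l_i=d,\ \sigma_i=s\}|}N\to Q(d)\chi_s,\qquad \frac{|\{a:r_a=r\}|}M\to x_r .
\]
Here $Q$ is a degree distribution with mean $\lb$, $\chi_0+\chi_1=1$, and $\chi_0,\chi_1>0$. The planting procedure of \cite{ZK} yields typical profiles with high probability (w.h.p.). We put $q_2=2Q(2)/\lb$.

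By the method of moments for configuration models \cite{Bol}, the number of double edges before conditioning is asymptotically Poisson with finite mean, in both ensembles. Upper bounds on expectations under $\Pb_0$ therefore hold in the planted ensemble up to a constant factor.

We call $A$ {\em symmetric} if $A=K-A$. Put
\[
\Gamma(t)=\Pr\big[{\rm Bin}(K,\tfrac{1+t}2)\in A\big],\qquad p=\Gamma(0).
\]
For symmetric $A$ we plant as in the balanced case of \cite{ZK}, with $\chi_s=1/2$ and $x_r=2^{-K}\binom Kr/p$ for $r\in A$. The first moment threshold and the annealed entropy are then
\[
l_s=\frac{K}{\log_2(1/p)},\qquad \sann=\Big(1-\frac{\lb}{l_s}\Big)\ln2 .
\]

\begin{definition}\label{def:S}
A symmetric $A$ is {\em strongly balanced} if $\Gamma(t)\le p$ for all $t\in[-1,1]$. The class $\mathcal S$ consists of the sets $\{K/2\}$ and $\{1,3,\dots,K-1\}$ for even $K\ge4$, and of all strongly balanced locked sets with $K\ge K_0$. Here $K_0\ge4$ is the absolute constant of Prop.~\ref{prop:main}.
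\end{definition}

Every member of $\mathcal S$ is strongly balanced.

The {\em truncated Poisson} law with parameter $c$ is the Poisson law conditioned on $d\ge2$. For this law
\[
g(y):=\sum_dQ(d)y^d=\frac{e^{cy}-1-cy}{e^c-1-c},\qquad \lb=c+2Q(2),\qquad q_2=\frac c{e^c-1},
\]
\[
\gamma:=\frac1{\lb}\sum_dd(d-1)Q(d)=\frac c{1-e^{-c}}\le\lb .
\]
Both $Q$ and the size-biased law $dQ(d)/\lb$ increase strictly with $c$ in the stochastic order. For $y\in[0,1]$, the ratio $g(y)/y^2$ increases with $y$ and decreases with $c$, and $g(y)\le e^{-c(1-y)}$.

\section{Basic properties of the planted ensemble}\label{sec:basic}

It is useful to count the solutions of a relaxed problem. Fix a locked set $A'$ with $A\subset A'\subset\{0,\dots,K\}$. The reader may take $A'=A$ until Sec.~\ref{sec:alg}.

For $k=(k_1,k_0)$, let $Z_k$ count the $A'$-solutions that occupy $k_s$ legs of class $s$. Put $\beta_s=2k_s/E_s-1$. For $v_1,v_0\in[-1,1]$, consider $K$ independent bits, of which $r$ have mean $(1+v_1)/2$ and the others have mean $(1+v_0)/2$. Let $P_r(v_1,v_0)$ be the probability that their sum lies in $A'$.

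\begin{lemma}\label{lem:first}
Let $u_s,v_s\in[-1,1]$ satisfy $u_sv_s\ge0$ and $(u_s+v_s)/(1+u_sv_s)=\beta_s$. Then
\begin{equation}\label{eq:first}
\E_0Z_k\le C_k\,\frac{\prod_i\big[(1+u_{\sigma_i})^{l_i}+(1-u_{\sigma_i})^{l_i}\big]\prod_aP_{r_a}(v_1,v_0)}{\prod_s(1+u_sv_s)^{E_s}},
\end{equation}
where $C_k=O(1)\prod_s(1+\min\{k_s,E_s-k_s\})^{1/2}$.
\end{lemma}

\begin{proof}
We have $\E_0Z_k=V_kW_k/\prod_s\binom{E_s}{k_s}$. Here $V_k$ counts the assignments with the given $k$, and $W_k$ counts the labellings of constraint legs with the given $k$ that satisfy all constraints. Multiply numerator and denominator by
\[
\prod_s[(1+u_s)(1+v_s)]^{k_s}[(1-u_s)(1-v_s)]^{E_s-k_s}.
\]
Bounding $V_k$ and $W_k$ by their generating functions, the numerator is at most $2^E$ times the numerator in (\ref{eq:first}). The denominator equals
\[
2^E\prod_s(1+u_sv_s)^{E_s}\Pr[{\rm Bin}(E_s,k_s/E_s)=k_s].
\]
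Each binomial law is evaluated at its mode, and its variance is at most $\min\{k_s,E_s-k_s\}$. Chebyshev's inequality gives the factor $C_k$.
\end{proof}

The next lemma says that no locked constraint is more likely than a parity check.

\begin{lemma}\label{lem:parity}
If independent bits have means $(1+t_j)/2$, their sum lies in $A'$ with probability at most $(1+\prod_j|t_j|)/2$. Consequently $p\le1/2$, and for symmetric $A$,
\begin{equation}\label{eq:parity}
\sum_rx_r\ln P_r(v_1,v_0)\le\tfrac12[\varphi(v_1)+\varphi(v_0)],\qquad \varphi(v):=\ln\frac{1+|v|^K}2 .
\end{equation}
\end{lemma}

\begin{proof}
We prove the bound for every independent set $I$ of the cube, by induction on $K$. The case $K=0$ is trivial. Let $I'$ and $I''$ be the sections of $I$ at the more likely and the less likely value of the last bit. They are disjoint independent sets, so
\[
\Pr(I)=|t_K|\Pr(I')+\tfrac{1-|t_K|}2[\Pr(I')+\Pr(I'')]\le|t_K|\,\frac{1+\prod_{j<K}|t_j|}2+\frac{1-|t_K|}2 .
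\]
This is the claim. H\"older's inequality then gives $\ln P_r\le\frac rK\varphi(v_1)+(1-\frac rK)\varphi(v_0)$. Finally $\sum_rx_rr=K/2$.
\end{proof}

\section{Separation of the planted solution}\label{sec:sep}

Two legs of a constraint form a {\em flippable pair} if changing both planted values keeps the sum in $A'$. Let $B_{st}$ be the limiting mean number of legs of class $t$ that form such a pair with a given leg of class $s$. Explicitly, $K\chi_sB_{st}=\sum_rx_rn_{st}(r)$, where
\[
n_{10}=n_{01}=r(K-r),\quad n_{11}=r(r-1){\bf 1}_{r-2\in A'},\quad n_{00}=(K-r)(K-r-1){\bf 1}_{r+2\in A'}.
\]
The matrix $B$ is self-adjoint for the weights $\chi_s$. Its largest eigenvalue $b$ lies in $(0,K-1]$. Let $\theta_1=q_2b$ and $\theta_2$ be the eigenvalues of $q_2B$, and put
\[
\Theta=\sum_{j\ge2}\frac{\theta_1^j+\theta_2^j}{2j}.
\]
For symmetric $A=A'$ we have $b=B_{10}+B_{11}$, and $\theta_1=1$ is the equation for $l_d$ given in \cite{ZM2,ZK}.

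\begin{theorem}\label{thm:sep}
Consider the $A'$-solutions of a planted instance with a typical profile.

{\rm (a)} If $\theta_1<1$, there is $\epsilon_0>0$ such that for each $\epsilon\in(0,\epsilon_0]$ the number of solutions within distance $\epsilon N$ of $\sigma$ has bounded expectation and converges in law to $2^Y$, where $Y$ is Poisson with mean $\Theta$. Their largest distance from $\sigma$ is bounded in probability.

{\rm (b)} If $\theta_1\ge1$ and $D_N\to\infty$, the number of solutions within distance $D_N$ of $\sigma$ tends to infinity in probability.
\end{theorem}

\begin{proof}
Call a cycle of the factor graph {\em flippable} if all its variables have degree two and it passes through each of its constraints by a flippable pair. Flipping its variables gives a solution. Let $Y_j$ count such cycles with $j$ variables.

There are $(q_2+o(1))E_s$ oriented variables of degree two in class $s$. There are $(B_{st}+o(1))E_s$ ordered flippable pairs of classes $(s,t)$. A given edge of class $s$ is present with probability $1/E_s$. Hence $\E_0Y_j\to{\rm tr}(q_2B)^j/(2j)$.

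A subgraph of bounded size with more edges than vertices has expected count $o(1)$. So flippable cycles of bounded length are w.h.p.\ vertex-disjoint. The usual factorial moment computation shows that $Y_2,Y_3,\dots$ and the number of double edges are asymptotically independent Poisson variables. The limit law of the $Y_j$ thus survives the conditioning. If $\theta_1\ge1$, the even terms of $\Theta$ diverge, which proves (b).

Now let $\theta_1<1$. Suppose that a solution differs from $\sigma$ on $e_s$ legs of class $s$, and put $e=e_0+e_1$. Within distance $\epsilon N$ we have $e=O(\sqrt\epsilon N)$, by Cauchy--Schwarz. Use Lemma~\ref{lem:first} with $u_1,v_1\ge0\ge u_0,v_0$, and substitute
\begin{equation}\label{eq:yz}
y=\frac{1-|u|}{1+|u|},\qquad z=\frac{1-|v|}{1+|v|}.
\end{equation}
The condition on $\beta_s$ becomes $y_sz_s=e_s/(E_s-e_s)$, and the bound becomes
\[
\E_0Z_k\le O(1+e)\prod_i(1+y_{\sigma_i}^{l_i})\prod_aF_a(z_1,z_0)\prod_s(1+y_sz_s)^{-E_s}.
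\]
Here $F_a$ is the generating function of the sets of legs of $a$ whose flip keeps the sum in $A'$. It has constant term $1$ and no linear term.

Choose $y_s=bz_s$. Put $S=\sum_sE_sbz_s^2\ge e$ and $\zeta=\max_sz_s=O(\epsilon^{1/4})$. Up to errors $(o(1)+O(\zeta))S$, the logarithms of the three products are at most
\[
\tfrac12\theta_1S,\qquad \tfrac12\sum_{s,t}E_sB_{st}z_sz_t\le\tfrac12S,\qquad -S .
\]
For small $\epsilon$ and large $N$ it follows that
\[
\E_0Z_k\le O(1+e)\exp[-(1-\theta_1)e/4].
\]
Only $e+1$ values of $k$ correspond to a given $e$. So the expected number of nearby solutions is bounded, and the contribution of $e>D$ tends to zero as $D\to\infty$, uniformly in $N$.

Finally let $e\le D$. Suppose that $n$ variables are flipped and that they touch $m$ constraints. Then $e\ge2n$ by the minimum degree, and $e\ge2m$ because $A'$ is locked. The expected number of such subgraphs is $O(N^{n+m-e})$. So w.h.p.\ only $e=2n=2m$ occurs, and the flipped set is a disjoint union of flippable cycles. Conversely, every union of disjoint flippable cycles gives a solution. Up to an event whose limiting probability vanishes as $D\to\infty$, the number of nearby solutions is therefore $2^{Y_2+\dots+Y_D}$.
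\end{proof}

\section{Second moment argument}\label{sec:second}

In this section $A$ is symmetric, $K\ge4$, and $Q$ is truncated Poisson. Put $\kappa=K/\lb$, so that $p=2^{-\kappa}$ when $\lb=l_s$. Define
\[
\psi_c(u)=\frac1{\lb}\sum_dQ(d)\ln[(1+u)^d+(1-u)^d],\qquad
\Lambda(v)=K\min_{0\le u\le1}[\psi_c(u)-\ln(1+u|v|)].
\]
The following proposition is the main technical step.

\begin{proposition}\label{prop:main}
There is an absolute constant $K_0$ such that $\theta_1\le1$ and
\begin{equation}\label{eq:star}
\sum_rx_r\ln P_r(v_1,v_0)\le-\tfrac12[\Lambda(v_1)+\Lambda(v_0)]\qquad\mbox{for all }v_1,v_0\in[-1,1]
\end{equation}
in each of the following cases:
\begin{itemize}
\item[\rm(1)] $\lb=K$, and $A'\supset A$ is any locked set;
\item[\rm(2)] $\lb=l_s$ and $A'=A=\{K/2\}$;
\item[\rm(3)] $\lb=l_s$, $A'=A$ is strongly balanced, and $K\ge K_0$.
\end{itemize}
\end{proposition}

We first show that the inequality at one value of $c$ controls all other values.

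\begin{lemma}\label{lem:mono}
Suppose that (\ref{eq:star}) holds at the parameter $c_*$, with mean degree $l_*$. In the planted ensemble with parameter $c$:

{\rm(a)} if $c>c_*$ and $\epsilon>0$, the expected number of $A'$-solutions with $\min_s|\beta_s|\le1-\epsilon$ is exponentially small;

{\rm(b)} if $c<c_*$, the expected number of $A'$-solutions is at most $2^{N(1-\lb/l_*)+o(N)}$.
\end{lemma}

\begin{proof}
In the variables (\ref{eq:yz}),
\begin{equation}\label{eq:Lyz}
\Lambda(v)=K\ln(1+z)+\min_{0\le y\le1}\Big[\kappa\sum_dQ(d)\ln(1+y^d)-K\ln(1+yz)\Big].
\end{equation}
The bracket is strictly convex in $y$. So the minimizer $u(v)$ at $c_*$ is unique and continuous on $[0,1]$, and $u(0)=0$. Extend it to an odd function. Then $v\mapsto(u(v)+v)/(1+u(v)v)$ maps $[-1,1]$ onto itself. For each $k$ we can therefore use Lemma~\ref{lem:first} with $u_s=u(v_s)$, and we have $|u_s|\le|\beta_s|$.

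Since $P_r\le1$ and $x_r>0$ on $A$, we have $\sum_a\ln P_{r_a}\le(1-o(1))M\sum_rx_r\ln P_r$. The other factors in (\ref{eq:first}) converge uniformly on the exponential scale. By (\ref{eq:star}), uniformly in $k$,
\[
\frac1E\ln\E_0Z_k\le\frac12\sum_s[\psi_c(u_s)-\psi_{c_*}(u_s)]+o(1).
\]
Now $\psi_c(u)$ is the size-biased mean over $d$ of the logarithm of the $\ell^d$ norm of $(1+u,1-u)$. This norm decreases with $d$, strictly if $|u|<1$. So $\psi_c\le\psi_{c_*}$ for $c>c_*$, strictly on $(-1,1)$, and compactness gives (a).

Similarly, $\psi_c(u)-(\ln2)/\lb$ is the mean logarithm of the $L^d$ norm for the uniform measure on two points. This norm increases with $d$. So $\psi_c-\psi_{c_*}\le(1/\lb-1/l_*)\ln2$ for $c<c_*$, which gives (b).
\end{proof}

\subsection{Three bounds on the variable side}

Let $h(v)$ be the entropy of a bit with mean $(1+v)/2$, and put
\[
D(v)=\ln2-h(v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)},\qquad \eta=\frac{\lb}{\gamma+1}\in[1-1/\lb,\,1].
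\]
We use the two-point inequality of Bonami \cite{Bon} and the entropy bound of Tops\o e \cite{Top}. For $d\ge2$ and $u,v\in[0,1]$ they read
\begin{equation}\label{eq:BT}
\frac{(1+u)^d+(1-u)^d}2\le(1+(d-1)u^2)^{d/2},\qquad h(v)\le(1-v^2)^{1/\ln4}\ln2 .
\end{equation}
Note that $1/\ln4>0.72$.

\begin{lemma}\label{lem:three}
Let $v\in[0,1]$ and $z=(1-v)/(1+v)$.

{\rm(a)} $\Lambda(v)\le\kappa\ln2-\frac K2\ln(1+v^2/\gamma)$.

{\rm(b)} $\Lambda(v)\le\kappa h(\sqrt\eta\,v)$.

{\rm(c)} Let $n\ge1$ and suppose that $y=nz\le1$ satisfies $1+g(y)\le(1+y^2/n)^{\lb/2}$. Then
\[
\Lambda(v)\le K\ln(1+z)-\tfrac K2\ln(1+nz^2).
\]
If $g(y_*)/y_*^2\le\lb/(2n)$ for some $y_*\in(0,1]$, then this hypothesis holds for all $y\le y_*$, and $nq_2\le1$.
\end{lemma}

\begin{proof}
(a) By (\ref{eq:BT}) and Jensen's inequality for the size-biased law, $\psi_c(u)\le(\ln2)/\lb+\frac12\ln(1+\gamma u^2)$. Take $u=v/\gamma$.

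(b) Take $u=\tanh t$ and use $\cosh t+v\sinh t\ge e^{tv}$. This gives
\[
\Lambda(v)\le\kappa\sum_dQ(d)\ln(2\cosh td)-Ktv .
\]
The function $\ln\cosh td$ is concave in $d^2$, and $\sum_dQ(d)d^2=\lb^2/\eta$. With $t'=t\lb/\sqrt\eta$, the bound is at most $\kappa[\ln(2\cosh t')-t'\sqrt\eta\,v]$. Minimize over $t'$.

(c) Insert $y=nz$ in (\ref{eq:Lyz}) and use $\sum_dQ(d)\ln(1+y^d)\le\ln(1+g(y))$. The last sentence follows from Bernoulli's inequality, because $g(y)/y^2$ increases from the value $Q(2)$.
\end{proof}

\subsection{Case (1): comparison with parity checks}

Here $\kappa=1$. By (\ref{eq:parity}) it suffices to prove $\varphi(v)\le-\Lambda(v)$ on $[0,1]$.

Since $\lb\ge4$ we have $c>3.5$, and so $g(0.6)/0.6^2<1/2$. Lemma~\ref{lem:three}(c) applies with $n=K-1$ and $y_*=0.6$. It gives $\theta_1\le(K-1)q_2\le1$. For $z\le0.6/(K-1)$ it gives, with (\ref{eq:BT}),
\begin{equation}\label{eq:smallz}
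\varphi(v)=\ln\frac{(1+z)^K+(1-z)^K}{2(1+z)^K}\le\tfrac K2\ln(1+(K-1)z^2)-K\ln(1+z)\le-\Lambda(v).
\end{equation}
For larger $z$ we have $v^{K-2}\le e^{-2z(K-2)}\le e^{-0.8}<1/2$. Since $\gamma\le K$,
\[
1+v^K\le1+v^2/2\le(1+v^2/\gamma)^{K/2},
\]
and Lemma~\ref{lem:three}(a) concludes.

\subsection{Case (2): $R$-in-$2R$ SAT}

Let $K=2R$, so that $p=4^{-R}\binom{2R}R$ and $1/(2\sqrt R)\le p\le1/\sqrt{\pi R}$. Let $\Pi(v)$ be the probability that two independent ${\rm Bin}(R,(1+v)/2)$ variables coincide. By Cauchy--Schwarz, $P_R(v_1,v_0)^2\le\Pi(v_1)\Pi(v_0)$. So we must prove
\begin{equation}\label{eq:goal}
\ln\Pi(v)\le-\Lambda(v),\qquad 0\le v\le1 .
\end{equation}
Directly, and by Parseval's identity and the Wallis integrals,
\[
\Pi(v)=\frac{\sum_j\binom Rj^2z^{2j}}{(1+z)^{2R}}=\frac1\pi\int_0^\pi(\cos^2\phi+v^2\sin^2\phi)^R\,d\phi=p\,f(v^2),
\]
where
\[
f(w)=\sum_{j=0}^R\binom Rj\nu_jw^j,\qquad \nu_j=\prod_{i=1}^j\frac{2i-1}{2R-2i+1}=\binom Rj\Big/\binom{2R}{2j}.
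\]
The coefficients of $f$ lie in $(0,1]$.

We shall use a {\em sign rule}. Suppose that the coefficients of a power series are first nonpositive and then nonnegative. If the series is nonpositive at $w_*>0$, it is nonpositive on $[0,w_*]$. Indeed, it becomes increasing after division by a suitable power of $w$.

Take $y_*=0.58$ for $R=2$, $y_*=0.6$ for $R=3,4,5$, and $y_*=0.7$ for $R\ge6$. Let $v_*=(R-y_*)/(R+y_*)$, which corresponds to $z=y_*/R$. The numbers needed for $R\le5$ are in Tab.~\ref{tab:small}.

\begin{table}[!ht]
\caption{Bounds at $\lb=l_s$. The interval for $c$ follows from $\lb=c+c^2/(e^c-1-c)$. We bound $g$ at its left end and $\gamma$ at its right end.}\label{tab:small}
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$R$ & $c\in$ & $\gamma\le$ & $\kappa g(y_*)/y_*^2\le$ & $f(v_*^2)\le$ & $(1+v_*^2/\gamma)^R\ge$\\ \hline\hline
2 & $(1.85,1.855)$ & 2.2 & see text & 1.2938 & 1.2943\\
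3 & $(3,3.04)$ & 3.2 & 0.95 & 1.473 & 1.477\\
4 & $(3.9,4)$ & 4.075 & 0.83 & 1.648 & 1.654\\
5 & $(4.7,4.75)$ & 4.8 & 0.70 & 1.807 & 1.831\\ \hline
\end{tabular}
\end{center}
\end{table}

\medskip\noindent{\em The range $v\ge v_*$.} We have $\sum_j\binom Rj^2z^{2j}\le(1+Rz^2)^R$. So (\ref{eq:goal}) follows from Lemma~\ref{lem:three}(c) with $n=R$, once its hypothesis is checked for $y\le y_*$. The sufficient condition stated there reads $\kappa g(y_*)\le y_*^2$. For $R=3,4,5$ it is in the table.

For $R=2$, the increasing function $[(1+y^2/2)^{\lb/2}-1]/y^2$ exceeds $0.70$ as $y\to0$ and exceeds $0.724$ at $y=0.5$. The increasing function $g(y)/y^2$ is below $0.681$ at $y=0.5$ and below $0.721$ at $y=0.58$. So the hypothesis holds on $[0,0.58]$.

For $R\ge6$, the bound $\kappa\le1+\frac12\log_2R$ gives $\kappa=\lb\kappa^2/(2R)\le0.44\,\lb$. The mean degree $\lb=2R/\kappa$ increases with $R$, because $\kappa=\sum_{i\le R}\log_2\frac{2i}{2i-1}$ has decreasing terms. Hence $\lb>5.58$, $c>5.4$ and $\lb-c<0.14$. Therefore
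\[
\kappa g(0.7)\le0.44\,\lb\,e^{-0.3(\lb-0.14)}<0.49 .
\]
In all cases we also obtain $\theta_1=Rq_2\le1$.

\medskip\noindent{\em The range $v\le v_*$, for $R\le57$.} By Lemma~\ref{lem:three}(a) it suffices that $f(w)\le(1+w/\gamma)^R$ for $w\le v_*^2$. The sequence $\nu_j\gamma^j$ is log-convex and starts at $1$. So the sign rule applies to the difference of the two sides, and only $w=v_*^2$ has to be checked. For $R\le5$ this is in the table. For $R\ge6$, since $\ln\sum_j0.49^j/j!^2<0.441$,
\begin{equation}\label{eq:Pi}
\ln\Pi(v_*)\le0.441-2R\ln(1+0.7/R).
\end{equation}
As $\gamma\le2R/\kappa$, it is enough that
\[
\Delta(R,\kappa):=R\ln\Big(1+\frac{\kappa v_*^2}{2R}\Big)+2R\ln\Big(1+\frac{0.7}R\Big)-0.441-\kappa\ln2\ge0 .
\]
As a function of two independent arguments, $\Delta$ increases with $R$ and decreases with $\kappa$. We evaluate it at the smallest $R$, and at an upper bound for $\kappa$, in each of six blocks:
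\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
$R$ & 6 & 7--8 & 9--11 & 12--17 & 18--30 & 31--57\\ \hline
$\kappa\le$ & 2.15 & 2.35 & 2.58 & 2.89 & 3.29 & 3.75\\ \hline
$\Delta\ge$ & 0.030 & 0.009 & 0.016 & 0.008 & 0.007 & 0.011\\ \hline
\end{tabular}
\end{center}

\medskip\noindent{\em The range $v\le v_*$, for $R\ge58$.} Now $p\le0.0741$, and (\ref{eq:Pi}) gives $\ln\Pi(v)\le-0.95$ throughout the range. Put $w_1=1-e^{0.95}p$. Since $1/\lb\le2\kappa p^2\le0.56p$, we have $1-\eta w_1\le3.15p$. By (\ref{eq:BT}),
\begin{equation}\label{eq:95}
\kappa h(\sqrt{\eta w_1})\le(3.15p)^{0.72}\ln(1/p)<0.95 .
\end{equation}
Here the middle expression increases with $p$ on $(0,0.0741]$. With Lemma~\ref{lem:three}(b), this proves (\ref{eq:goal}) for $w_1\le v^2\le v_*^2$.

For $w=v^2\le w_1$ use $f(w)\le1/(1-w)$ and the same lemma. It suffices that
\[
-\ln(1-w)-\kappa D(\sqrt{\eta w})=\sum_{j\ge1}\frac{w^j}j\Big(1-\frac{\kappa\eta^j}{4j-2}\Big)\le0 .
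\]
At $w=w_1$ this is (\ref{eq:95}), and the sign rule gives the rest.

\subsection{Case (3): strongly balanced problems}

In this subsection $o(1)$ refers to $K\to\infty$, uniformly in $A$.

Strong balance gives $\Gamma''(0)\le0$, which says that $\sum_rx_r(2r-K)^2\le K$. So $A$ contains some $r$ with $|2r-K|\le\sqrt K$. Hence $p$ is at least of order $K^{-1/2}$, and $1\le\kappa=O(\ln K)$. In particular $c\ge\lb-2\to\infty$. Lemma~\ref{lem:three}(c) then applies with $n=K-1$ and $y_*=0.6$. This gives $\theta_1\le1$, and (\ref{eq:smallz}) holds for $z\le0.6/(K-1)$.

We need one local estimate. If a sum $X$ of $K$ independent bits has variance $V\ge\sqrt K/5$, then
\begin{equation}\label{eq:local}
\Pr[X\in A]\le(1+o(1))\,p\,\sqrt{K/(4V)} .
\end{equation}
To see this, compare $X$ with the binomial variable $X'$ on $K$ trials that has the same mean. Its variance $V'$ lies in $[V,K/4]$. Within $\sqrt V\ln K$ of the mean, both laws have point probabilities equal to $1+o(1)$ times the corresponding Gaussian densities. This is the local limit theorem for sums of bits (see \cite{Pit}) after exponential tilting, since $\ln^3K=o(\sqrt V)$. In this window the ratio of the two laws is thus at most $(1+o(1))\sqrt{V'/V}$. Outside it, $X$ has mass $o(p)$ by Bernstein's inequality. Finally $\Pr[X'\in A]\le p$ by strong balance.

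Put $w=(v_1^2+v_0^2)/2$ and $\overline P=\sum_rx_rP_r(v_1,v_0)$. By Jensen's inequality, Lemma~\ref{lem:three}(b) and the concavity of $h(\sqrt{\,\cdot\,})$, inequality (\ref{eq:star}) follows from
\begin{equation}\label{eq:goal3}
\ln\overline P\le-\kappa h(\sqrt{\eta w})=\ln p+\kappa D(\sqrt{\eta w}).
\end{equation}
We prove (\ref{eq:star}) directly in the first range below, and (\ref{eq:goal3}) in the other two.

\medskip\noindent{\em The range $1-w\le K^{-1/2}$.} By (\ref{eq:parity}) it suffices that $\varphi(v)\le-\Lambda(v)$ when $1-v^2\le2K^{-1/2}$. For $z\le0.6/(K-1)$ this is (\ref{eq:smallz}). For larger $z$ we have $\varphi(v)\le\ln\frac{1+e^{-1.2}}2<-0.4$, whereas $\Lambda(v)\le\kappa(2K^{-1/2}+1/\lb)^{0.72}=o(1)$.

\medskip\noindent{\em The range $10^{-4}\le w\le1-K^{-1/2}$.} The values with $|r-K/2|>K^{2/3}$ have total weight $o(p)$ under $x_r$. For the other $r$, the variance of the sum satisfies $4V=(1+o(1))K(1-w)$, and $|v_1|^r|v_0|^{K-r}\le e^{-2V}=o(1)$. Lemma~\ref{lem:parity} and (\ref{eq:local}) give
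\[
\ln\overline P\le\min\{-\ln2,\ -\kappa\ln2-\tfrac12\ln(1-w)\}+o(1).
\]
Let $\alpha=h(\sqrt w)/\ln2$. By (\ref{eq:BT}), $-\frac12\ln(1-w)\le-\ln2\,\ln\alpha$. Bound the minimum by the average of its two entries with weights $1-\alpha$ and $\alpha$. This gives
\[
\ln\overline P\le-\kappa h(\sqrt w)-(1-\alpha+\alpha\ln\alpha)\ln2+o(1).
\]
Since $\alpha$ is bounded away from $1$, the quantity $1-\alpha+\alpha\ln\alpha$ is bounded below by a positive constant. By concavity of $h$, we have $\kappa[h(\sqrt{\eta w})-h(\sqrt w)]\le\kappa h(\sqrt\eta)=o(1)$. So (\ref{eq:goal3}) holds.

\medskip\noindent{\em The range $w\le10^{-4}$.} Write assignments as vectors in $\{\pm1\}^K$, and let $\mathcal C$ be the set of satisfying ones. Let $X$ have independent coordinates with mean $t$, where $|t|\le1/2$. Put $\xi_i=(X_i-t)/\sqrt{1-t^2}$ and
\[
a_j(t)=\binom Kj^{1/2}\E[{\bf 1}_{\mathcal C}(X)\,\xi_1\cdots\xi_j].
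\]
Let $m=(v_1+v_0)/2$ and $\rho=(v_1-v_0)/(2\sqrt{1-m^2})$, so that $\rho^2\le w$. Then $p\overline P$ is the probability that two vectors both lie in $\mathcal C$, where their coordinates have means $0$ and $m$ and correlation $\rho$. Therefore
\[
p\overline P=\sum_ja_j(0)a_j(m)\rho^j .
\]
The term $j=0$ is at most $p^2$. The odd terms vanish by symmetry.

The sum $\sum_ja_j(t)^22^{-j}$ is the probability that $X$ and $\widetilde X$ both lie in $\mathcal C$, where $\widetilde X$ resamples each coordinate of $X$ with probability $1/2$. Given $X$, the number of occupied coordinates of $\widetilde X$ has variance at least $7K/64$. So this probability is at most $2p^2$, by (\ref{eq:local}). By Cauchy--Schwarz, the terms with $j\ge4$ contribute at most $32p^2\rho^4$.

For $j=2$, let $T=\sum_i\xi_i$. Since $\xi_i^2=1-2t\xi_i/\sqrt{1-t^2}$,
\[
2\sum_{i<j}\xi_i\xi_j=T^2+\frac{2tT}{\sqrt{1-t^2}}-K\ge-(K+1).
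\]
Hence $a_2(t)\ge-(1+o(1))p/\sqrt2$. Also $a_2(0)\le0$, because $\Gamma''(0)\le0$. Thus $a_2(0)a_2(m)\le(\frac12+o(1))p^2$, which is at most $0.46\kappa p^2$ if $\kappa\ge1.1$.

If $\kappa<1.1$ we use that $\mathcal C$ spans no edge of the cube. This means $\sum_ja_j(0)^2(1-2j/K)=0$. Together with $\sum_ja_j(0)^2=p$, it gives $p^2+(1-2/K)a_2(0)^2\le p/2$. So $a_2(0)^2\le0.08p^2$, and again $a_2(0)a_2(m)\le0.46\kappa p^2$.

Altogether, for large $K$,
\[
\ln(\overline P/p)\le0.46\kappa w+32w^2\le0.47\kappa w\le\kappa\eta w/2\le\kappa D(\sqrt{\eta w}).
\]
This proves (\ref{eq:goal3}) and completes the proof of Prop.~\ref{prop:main}.

\section{Instances with few solutions}\label{sec:single}

In this section $A'=A$.

\begin{theorem}\label{thm:count}
Let $A$ be symmetric and locked, $K\ge4$, and consider the planted ensemble with truncated Poisson degrees.

{\rm(a)} Suppose that $A\in\mathcal S$ and $\lb>l_s$, or that $\lb>K$. Then $0<\theta_1<1$, the expectation of $Z$ is bounded, and $Z$ converges in law to $2^{1+Y}$, where $Y$ is Poisson with mean $\Theta$. In particular
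\[
\Pr[Z=2]\to e^{(\theta_1+\theta_2)/2}\sqrt{(1-\theta_1)(1-\theta_2)}<1 .
\]
For $R$-in-$2R$ SAT this limit is $\sqrt{1-R^2c^2/(e^c-1)^2}$.

{\rm(b)} If $A\in\mathcal S$ and $\lb<l_s$, then $N^{-1}\ln Z\to\sann$ in probability.
\end{theorem}

\begin{proof}
Prop.~\ref{prop:main} applies at $l_*=l_s$ for $A\in\mathcal S$, and at $l_*=K$ for every $A$. The odd parity check has $l_s=K$ and falls under case (1).

(a) Since $q_2$ decreases strictly with $c$, we have $\theta_1<1$. By Lemma~\ref{lem:mono}(a), solutions with $\min_s|\beta_s|\le1-\epsilon$ have exponentially small expected number. Every other solution differs on at most $\epsilon E/2$ legs from one of four vectors: $\sigma$, its complement, and the two constant vectors.

As $0,K\notin A$, every solution occupies a fraction of the legs between $1/K$ and $1-1/K$. For small $\epsilon$ this excludes the constant vectors. Complementation exchanges the two remaining groups of solutions, and Theorem~\ref{thm:sep}(a) counts each group. Finally $\Pr[Y=0]=e^{-\Theta}$, and for $R$-in-$2R$ SAT we have $\theta_1=-\theta_2=Rq_2$.

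(b) The upper bound follows from Lemma~\ref{lem:mono}(b) and Markov's inequality. For the lower bound, let $Z'$ count the solutions that have as many occupied variables of each degree, and as many constraints of each weight, as the planted profile.

There are $2^{N-o(N)}$ such assignments and $(2^Kp)^Me^{-o(N)}$ such lists of patterns. A uniform matching carries a given assignment to a given list with probability $1/\binom E{E_1}\ge2^{-E}$. It then has no double edge with probability bounded below. So in the random ensemble
\begin{equation}\label{eq:ann}
\E Z\ge\E Z'\ge2^Np^Me^{-o(N)}=e^{N\sann-o(N)} .
\end{equation}
Up to relabelling, the planted ensemble has density $Z'/\E Z'$ with respect to $\Pb$. Hence the planted probability of $Z'\le\E Z'/N$ is at most $1/N$.
\end{proof}

In case (a), the extra solutions all come from short flippable cycles. One can therefore still generate instances that w.h.p.\ have a single pair of solutions. It suffices to reject those with a flippable cycle of length at most $\ln\ln N$, which takes a bounded expected number of trials.

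\subsection{Equivalence with the satisfiable ensemble}

Fix degree sequences with a truncated Poisson limit and $\sum_il_i^3=O(N)$. As in \cite{ZK}, we compare $\Pb$ with the version of planting that weights each graph by its number of solutions, $\widehat\Pb=Z\,\Pb/\E Z$. Let $\Pb_{\rm sat}=\Pb(\,\cdot\mid Z>0)$. A sequence of events is {\em exponentially rare} if its probability is $e^{-\Omega(N)}$.

\begin{theorem}\label{thm:equiv}
Let $A\in\mathcal S$.

{\rm(a)} If $\lb>l_s$, then $\widehat\Pb$ and $\Pb_{\rm sat}$ are mutually contiguous and have the same exponentially rare events. Moreover $\Pb(Z>0)\sim\frac12e^{-\Theta/2}\,\E Z$.

{\rm(b)} If $\lb<l_s$, every event that is exponentially rare under $\Pb$ is exponentially rare under $\widehat\Pb$.
\end{theorem}

\begin{proof}
Typical profiles with the given degrees exist, because linearly many variables have degree two and degree three, and these can be used to adjust $\sum_il_i\sigma_i$. So (\ref{eq:ann}) holds.

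Draw a graph from $\widehat\Pb$ and a uniform solution $\sigma$, with patterns $\omega$. Given $(\sigma,\omega)$, the graph is a planted instance with that profile. A pair $(\sigma,\omega)$ with $k$ occupied legs has probability $O(1)/(\binom Ek\E Z)$. With $t=k/E$ we have $1/\binom Ek\le(E+1)t^k(1-t)^{E-k}$. Sum over $\omega$ and use $\Gamma\le p$ and (\ref{eq:ann}). This shows that each $\sigma$ has probability at most $2^{-N}e^{o(N)}$.

By Hoeffding's inequality, any fixed deviation of the frequencies of $\sigma$, or of $t$ from $1/2$, is therefore exponentially rare. On the event $|t-1/2|\le\delta$, each $\omega$ has probability at most $(2^Kp)^{-M}e^{O(\delta^2N)+o(N)}$. Taking $\delta$ small shows that fixed deviations of the frequencies of the $r_a$ are exponentially rare too.

Theorem~\ref{thm:count} and Lemma~\ref{lem:mono} hold along every typical sequence of profiles. Hence their bounds on the expectation of $Z$ hold within a factor $e^{\delta N/2}$ for all profiles sufficiently close to typical. By Markov's inequality, for each $\delta>0$,
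\begin{equation}\label{eq:tail}
\widehat\Pb\big(\ln Z>N(\max\{\sann,0\}+\delta)\big)=e^{-\Omega(N)} .
\end{equation}
For $\lb>l_s$ we also get that $Z$ converges in law to $2^{1+Y}$ under $\widehat\Pb$.

(a) We have $\Pb(Z>0)/\E Z=\widehat\E[1/Z]\to\E\,2^{-1-Y}=\frac12e^{-\Theta/2}$. The density of $\Pb_{\rm sat}$ with respect to $\widehat\Pb$ is $Z^{-1}/\widehat\E[1/Z]$. It is bounded above, and its reciprocal is tight, which gives contiguity. For any event $\mathcal E$ we have $\Pb_{\rm sat}(\mathcal E)=O(\widehat\Pb(\mathcal E))$ and
\[
\widehat\Pb(\mathcal E)\le e^{\delta N}\Pb_{\rm sat}(\mathcal E)+\widehat\Pb(Z>e^{\delta N}).
\]
Now use (\ref{eq:tail}) with $\delta$ small.

(b) By (\ref{eq:ann}) and (\ref{eq:tail}), $\widehat\Pb(\mathcal E)\le e^{\delta N+o(N)}\Pb(\mathcal E)+e^{-\Omega(N)}$ for each $\delta>0$.
\end{proof}

\section{Average computational hardness}\label{sec:alg}

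Suppose that all elements of $A$ are congruent to $r_0$ modulo a prime $q$. Let $J$ be the $M\times N$ incidence matrix of the factor graph over $\mathbb F_q$. Every solution satisfies $J\tau=r_0{\bf 1}$. We solve this system by Gaussian elimination, run through its solutions, and keep the Boolean vectors that satisfy the instance. The procedure is always correct and takes time $O(N^3+N^2|\ker J|)$.

\begin{theorem}\label{thm:alg}
Let the elements of $A$ be congruent modulo a prime $q$.

{\rm(a)} In the $L$-regular planted ensemble with $L\ge K$, the expected size of $\ker J$ is $O(N^{4q})$. All solutions are thus listed in expected polynomial time.

{\rm(b)} Let $A$ be symmetric, $K\ge4$ and $q=2$. In the planted ensemble with truncated Poisson degrees and $\lb>K$, the size of $\ker J$ is bounded in probability. All solutions are thus listed in time $O(N^3)$ w.h.p.
\end{theorem}

\begin{proof}
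(a) We work under $\Pb_0$, counting edges with multiplicity. The {\em type} of a vector in $\mathbb F_q^N$ is the pair $(\pi_0,\pi_1)$ of its empirical distributions on the two classes of variables. There are at most $(E+1)^{2q}$ types. Fix one and put $H=\sum_sE_s\,{\rm Ent}(\pi_s)$, where ${\rm Ent}$ is the Shannon entropy.

At most $e^{H/L}$ vectors have this type. By regularity, each of them induces a uniformly random labelling of the constraint legs with empirical distributions $\pi_0,\pi_1$. There are at least $(E+1)^{-2q}e^H$ such labellings.

Consider a constraint whose legs have classes $s_1,\dots,s_K$. By the arithmetic--geometric mean inequality,
\[
\sum_{\xi_1+\dots+\xi_K=0}\ \prod_j\pi_{s_j}(\xi_j)^{1-1/K}\le\frac1K\sum_{i=1}^K\ \sum_{\xi_1+\dots+\xi_K=0}\ \prod_{j\ne i}\pi_{s_j}(\xi_j)=1 .
\]
Multiply these inequalities over all constraints. On the left, every labelling of our type with all sums zero has weight $e^{-(1-1/K)H}$. So there are at most $e^{(1-1/K)H}$ such labellings.

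The expected number of kernel vectors of this type is therefore at most
\[
(E+1)^{2q}\,e^{H(1/L-1/K)}\le(E+1)^{2q}.
\]
Summing over types proves (a).

(b) Let $A'$ be the set of all integers in $[0,K]$ with the parity of $r_0$. It is locked, and the $A'$-solutions form the coset $\sigma+\ker J$. By case (1) of Prop.~\ref{prop:main}, and since $q_2$ decreases with $c$, we have $\theta_1<1$ for $A'$. Take $\epsilon$ as in Theorem~\ref{thm:sep}(a). Then the number $U$ of kernel vectors of weight at most $\epsilon N$ has bounded expectation.

By Lemma~\ref{lem:mono}(a), w.h.p.\ every $A'$-solution lies within distance $\epsilon N/2$ of $\sigma$, of its complement, or of a constant vector. Two solutions in the same ball differ by a kernel vector of weight at most $\epsilon N$. Hence $|\ker J|\le4U$ w.h.p.
\end{proof}

On regular graphs, $l_l$ is defined in \cite{ZK} by $(K-1)(l_l-1)\lambda^2=1$, where $\lambda$ is the correlation between two planted values in a constraint. The variance of their sum over the constraint is nonnegative, so $\lambda\ge-1/(K-1)$, with equality for $R$-in-$K$ SAT. Thus $l_l\ge K$ whenever $\lambda\le1/(K-1)$. In that case part (a) covers every degree $L\ge l_l$.

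The gap between $K$ and $l_l$ can be large, as Tab.~\ref{tab:alg} shows. Four problems in that table have $L_s=K$, so for them every regular degree $L\ge l_s$ is easy. For truncated Poisson degrees, part (b) replaces the predicted values $l_l=45$ for 2-or-4-in-6 SAT and $l_l=28$ for 3-or-5-in-8 SAT by $6$ and $8$.

\section{Conclusions and perspectives}\label{sec:con}

We have located the separation threshold of planted locked occupation problems. For the class $\mathcal S$ with truncated Poisson degrees, we have found the planted entropy below $l_s$ and the limit law of the number of solutions above it. We have also shown that a congruence among the allowed sums can end the hard region long before the Kesten--Stigum threshold.

Our results on $l_s$ do not cover every balanced problem, and we have not computed $K_0$. Eight of the twelve balanced problems tabulated in \cite{ZK} belong to the explicit families in $\mathcal S$. For the other four we obtain the limit law only for $\lb>K$. Extending the law down to $l_s$ for them reduces to checking the two-variable inequality (\ref{eq:star}) and $\theta_1\le1$ at $\lb=l_s$. Below $l_s$ we have proved one direction of the equivalence with the random ensemble. Full contiguity would presumably require conditioning on short cycles.

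We prove no lower bound on computation. For $R$-in-$2R$ SAT with truncated Poisson degrees one has $l_l<K$, and a provable algorithm between these two values is still missing. For a locked set that lies in no residue class, such as $\{1,3,6\}$, the linear relaxation is not available. Such sets, or degrees below $K$, appear to be the safer choice for hard benchmarks.

\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, {\em Algorithmic barriers from phase transitions}, Proc. 49th FOCS, 2008.
\bibitem{Bol} B. Bollob\'as, {\em A probabilistic proof of an asymptotic formula for the number of labelled regular graphs}, European J. Combin., 1 (1980).
\bibitem{Bon} A. Bonami, {\em \'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier, 20 (1970).
\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich and M. Rolvien, {\em The rank of sparse random matrices}, arXiv:1906.05757.
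\bibitem{CKM} A. Coja-Oghlan, T. Kapetanopoulos and N. M\"uller, {\em The replica symmetric phase of random constraint satisfaction problems}, arXiv:1802.09311.
\bibitem{CFMR} C. Cooper, A. Frieze, M. Molloy and B. Reed, {\em Perfect matchings in random $r$-regular, $s$-uniform hypergraphs}, Combin. Probab. Comput., 5 (1996).
\bibitem{DRU} C. Di, T. Richardson and R. Urbanke, {\em Weight distribution of low-density parity-check codes}, IEEE Trans. Inform. Theory, 52 (2006).
\bibitem{DM} O. Dubois and J. Mandler, {\em The 3-XORSAT threshold}, Proc. 43rd FOCS, 2002.
\bibitem{HM} S. Higuchi and M. M\'ezard, {\em Decimation flows in constraint satisfaction problems}, arXiv:0908.1599.
\bibitem{Huang} J. Huang, {\em Invertibility of adjacency matrices for random $d$-regular graphs}, Duke Math. J., 170 (2021).
\bibitem{Kovac} V. Kova\v c, {\em On binomial sums, additive energies, and lazy random walks}, arXiv:2206.01591.
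\bibitem{MGA} S. Mandr\`a, G. G. Guerreschi and A. Aspuru-Guzik, {\em Faster than classical quantum algorithm for dense formulas of exact satisfiability and occupation problems}, arXiv:1512.00859.
\bibitem{Mesz} A. M\'esz\'aros, {\em The distribution of sandpile groups of random regular graphs}, Trans. Amer. Math. Soc., 373 (2020).
\bibitem{Moore} C. Moore, {\em The phase transition in random regular exact cover}, arXiv:1502.07591.
\bibitem{PP} K. Panagiotou and M. Pasch, {\em Satisfiability thresholds for regular occupation problems}, arXiv:1811.00991.
\bibitem{Pit} J. Pitman, {\em Probabilistic bounds on the coefficients of polynomials with only real zeros}, J. Combin. Theory Ser. A, 77 (1997).
\bibitem{PS} B. Pittel and G. B. Sorkin, {\em The satisfiability threshold for $k$-XORSAT}, Combin. Probab. Comput., 25 (2016).
\bibitem{RSZ} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, {\em Typology of phase transitions in Bayesian inference problems}, arXiv:1806.11013.
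\bibitem{Top} F. Tops\o e, {\em Bounds for entropy and divergence for distributions over a two-element set}, J. Inequal. Pure Appl. Math., 2 (2001).
\bibitem{ZK} L. Zdeborov\'a and F. Krzakala, {\em Quiet planting in the locked constraint satisfaction problems}, arXiv:0902.4185.
\bibitem{ZM1} L. Zdeborov\'a and M. M\'ezard, {\em Locked constraint satisfaction problems}, arXiv:0803.2955.
\bibitem{ZM2} L. Zdeborov\'a and M. M\'ezard, {\em Constraint satisfaction problems with isolated solutions are hard}, arXiv:0810.1499.
\end{thebibliography}

\end{document}
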